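# The Optimal Exponent of Normalized Gradient Descent with Constant Two-Coefficient Momentum Is 5/3 on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent edge-of-stability analysis predicts that momentum with memory $K=1/(1-\beta)$ speeds up normalized gradient descent by a factor of order $K$, but it proves this factor only locally. We determine how much of the gain holds globally on smooth convex losses with exact gradients. We consider a constant step length and two constant momentum coefficients, which covers the heavy-ball, Nesterov and Lion momentum rules. If the current gradient receives a fixed weight larger than in Nesterov's rule, the last iterate has error $O(\log T/(KT))$ for every sufficiently large integer $K\le T^{2/3}$. This holds from a zero buffer and without knowledge of the smoothness constant. No choice of the three parameters guarantees an error below order $T^{-5/3}$, even for the best iterate in dimension three. The optimal exponent of the family is therefore exactly $5/3$. Nesterov's rule attains exponent at least $13/8$, while the last iterate of the heavy-ball rule attains at most $3/2$. In $\ell_q$ and Schatten-$q$ norms with $4\le q<\infty$, given a bounded initial sublevel set, the method attains every exponent below $1+2/q$.

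## 1 Introduction

Optimizers such as Lion and Muon accumulate gradients in a buffer, mix the buffer with the current gradient, and take a step of fixed length in the resulting direction (X. Chen et al., 2023; Jordan et al., 2024). Their standard analysis treats the buffer as an estimate of the current gradient (Cutkosky & Mehta, 2020). With exact gradients, that analysis gives no improvement over normalized gradient descent without momentum, whose rate on smooth convex losses is $1/T$.

Anonymous (2027) identified a deterministic benefit. When the iterates oscillate with period two across a sharp valley, momentum multiplies their progress by $K_\beta=(1+\beta)/(1-\beta)$. That paper proves this factor near the period-two orbit. From arbitrary initializations on quadratic valleys, it guarantees only a factor that stays bounded as $\beta\to1$.

If the $K_\beta$ law held globally, the error would be of order $1/(K_\beta T)$. Taking $K_\beta\approx T$ would then recover the rate $T^{-2}$ of Nesterov (1983). This leads to the question:

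*How much can momentum accelerate normalized descent in the worst case?*

We show that, with enough weight on the current gradient, the law holds globally up to a logarithm until the memory reaches $T^{2/3}$. The gain stops there, because long memory sustains slow oscillations of large amplitude, and these can halt progress along a valley.

Our contributions, all for smooth convex losses, exact gradients and constant parameters, are the following.

- **Global acceleration.** In the Euclidean norm, a suitably tuned method has last-iterate error $O(T^{-5/3}\log T)$. It needs the horizon and a bound on the initial distance to a minimizer. It uses no restarts, weight decay or smoothness constant (Theorem 3.1).
- **A matching limit.** Every parameter choice has worst-case error $\Omega(T^{-5/3})$. The heavy-ball rule analyzed by Anonymous (2027) has last-iterate error $\Omega(T^{-3/2})$, so the second coefficient is necessary (Theorem 3.2).
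- **Other geometries.** Given a bounded initial sublevel set, the method accelerates in every $\ell_q$ and Schatten-$q$ norm with $2<q<\infty$. For $q\ge4$, its exponent is arbitrarily close to $1+2/q$, the exponent of the first-order oracle lower bound on $\ell_q$ balls (Theorem 3.3).

Section A discusses related work, and Sections B to D contain the proofs.

## 2 An energy model of normalized momentum

### 2.1 Normalized steepest descent with two momentum coefficients

Let $\|\cdot\|$ be a norm on a finite-dimensional space, with dual $\|\cdot\|_*$. Throughout, $f$ is convex, has a minimizer $x^*$ with value $f^*$, and is $L$-smooth: $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Write $g_k=\nabla f(x_k)$.

For $\eta>0$, $\alpha\in[0,1]$ and $\beta\in[0,1)$, the method starts from $s_{-1}=0$ and iterates

$$
s_k=\beta s_{k-1}+g_k,\qquad d_k=(1-\alpha)g_k+\alpha s_k,\qquad x_{k+1}=x_k-\eta u_k. \tag{1}
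$$

Here $u_k\in\arg\max_{\|u\|\le1}\langle d_k,u\rangle$, and $u_k=0$ if $d_k=0$. In the Euclidean norm, $u_k=d_k/\|d_k\|_2$. We call $K=1/(1-\beta)$ the *memory*, so that $K\le K_\beta\le2K$.

The direction $d_k$ is a rescaling of quasi-hyperbolic momentum (Ma & Yarats, 2019). It includes the following rules.

| Momentum rule | Parameter |
|---|---|
| None | $\alpha=0$ |
| Heavy ball (`NormGD-M` in Anonymous, 2027) | $\alpha=1$ |
| Nesterov, as implemented in Muon | $\alpha=\beta/(1+\beta)$ |
| Lion, with $\beta_1\le\beta_2=\beta$ | $\alpha=\beta_1(1-\beta_2)/(\beta_2(1-\beta_1))$ |

Lion's default coefficients give $\alpha=1/11$. Our upper bounds cover two regimes, each with an exponent $\omega$:

- **(D)** $\alpha\in(0,1/2)$ is fixed, and $\omega=1/2$.
- **(N)** $\alpha=\beta/(1+\beta)$, and $\omega=3/5$.

### 2.2 Two illustrative examples: a valley and a well

This subsection is heuristic. Section D makes both examples rigorous. Let $R$ be the initial distance to a minimizer.

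**Short memory is slow in a valley.** A period-two oscillation across a valley holds the effective learning rate at order $K/L$. A shallow slope along the valley then leaves an error of order $LR^2/(KT)$.

**Long memory is trapped in a well.** Set $\eta=L=1$, and let the iterate cross a well of width $n$ and slope of order one, bounded by steeper walls. The buffer grows to order $n$, so its decay removes about $n^2/K$ per crossing. A contact with a wall can restore a constant amount. Oscillations of width $n\approx\sqrt K$ can therefore persist.

Suppose that the well narrows toward a distant minimizer. The oscillation pushes the iterate toward the wide end, and this push can cancel the slope. The error then stays at order $L\eta^2\sqrt K$. Reaching a minimizer requires $\eta\gtrsim R/T$, so this error is at least of order $LR^2\sqrt K/T^2$.

The two errors balance at $K=T^{2/3}$, where both equal $LR^2T^{-5/3}$.

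### 2.3 From examples to general losses

To show that nothing worse can happen, we use an energy made of the loss and the norm of a momentum vector. In the Euclidean norm, this energy decreases unless $\|d_k\|_2\lesssim L\eta$. Thus it can grow only when the effective learning rate is within a constant factor of the edge of stability, or beyond it. Such steps can occur throughout a run, and bounding them separately allows a gain of order $L\eta^2K$ over $K$ steps.

Our key lemma shows that their net contribution is only $O(L\eta^2K^\omega)$. If the energy has risen substantially, some recent iterate has a much smaller loss. By convexity, gradients then accumulate in a direction determined by that iterate, and the buffer cannot stay small. It can become small again only after a large excursion, which either takes a long time or dissipates energy.

## 3 Provable acceleration and its limit

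### 3.1 Euclidean norm: the exact exponent

**Theorem 3.1 (Global acceleration).** *Use the Euclidean norm and regime (D) or (N). There are constants $K_0,C_1,C$, depending only on $\alpha$ in (D) and absolute in (N), with the following property. Let $\|x_0-x^*\|_2\le R$, let $K$ be an integer with $K_0\le K\le T^{3/4}$, and set $\eta=C_1R\sqrt{\log T}/T$. Then*

$$
f(x_T)-f^*\le CLR^2\log T\left(\frac1{KT}+\frac{K^\omega}{T^2}\right).
$$

*In particular, the error is $O(LR^2T^{-5/3}\log T)$ in (D) with $K=\lceil T^{2/3}\rceil$. It is $O(LR^2T^{-13/8}\log T)$ in (N) with $K=\lceil T^{5/8}\rceil$.*

The bound is independent of the dimension and assumes nothing about the orbit that the iterates approach.

**Theorem 3.2 (Limit of acceleration).** *There is an absolute constant $c>0$ with the following property. Use the Euclidean norm, and fix $T\ge1$, $L,R,\eta>0$, $\alpha\in[0,1]$ and $\beta\in[0,1)$.*

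*(a) There are a convex $L$-smooth $f$ on $\mathbb R^3$ and a point $x_0$ with $\|x_0-x^*\|_2\le R$ such that*

$$
\min_{0\le k\le T}f(x_k)-f^*\ge cLR^2\max\left\{\frac1{KT},\frac1{T^{5/3}}\right\}.
$$

*(b) If $\alpha=1$, there is also such an instance with $f(x_T)-f^*\ge cLR^2T^{-3/2}$.*

In regime (D) with integer $K_0\le K\le T^{2/3}$, the worst-case error with optimally tuned $\eta$ is thus of order $LR^2/(KT)$, up to a factor $\log T$. After all three parameters are optimized, it is of order $LR^2T^{-5/3}$ up to the same factor. This holds for both the last and the best iterate.

### 3.2 $\ell_q$ and Schatten norms

**Theorem 3.3 (Non-Euclidean acceleration).** *Use an $\ell_q$ or Schatten-$q$ norm with $2<q<\infty$, and regime (D) or (N). Suppose that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$. For $T\ge2$, set $K=\lceil T/\log^2T\rceil$ and $\eta=R/K$. Then, for every $\epsilon>0$,*

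$$
f(x_T)-f^*\le CLR^2\,T^{-\min\{2-\omega,\;1+2/q\}+\epsilon},
$$

*where $C$ depends only on $q$, $\epsilon$ and, in (D), $\alpha$.*

The minimum equals $1+2/q$ when $q\ge4$ in (D), and when $q\ge5$ in (N). For comparison, every deterministic first-order method for smooth convex minimization over a high-dimensional $\ell_q$ ball has worst-case error $\Omega_q(LR^2T^{-1-2/q})$ (Guzmán & Nemirovski, 2015).

## 4 Conclusion

On smooth convex losses, the gain predicted at the edge of stability becomes a global guarantee, up to a logarithm, once the current gradient has enough weight. With constant parameters, it ends at memory $T^{2/3}$, and the optimal exponent is $5/3$.

We have not determined the exact exponent of Nesterov's rule, which lies in $[13/8,5/3]$, and we prove no upper bound for the heavy-ball rule. Our results do not cover parameter schedules, gradient noise, nonconvex losses, or the endpoint $q=\infty$ used by Lion and Muon themselves.

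## A Related work

**Rates for normalized and related methods.** With a constant step length, normalized gradient descent has best-iterate rate $O(1/T)$ on smooth convex losses (Grimmer, 2019). Its last iterate has rate $O(\log^2T/T)$ (Takezawa & Gorbunov, 2026).

The closest accelerated guarantees are those of Pethick et al. (2026) and Pethick (2026), who obtain $T^{-2}$ and $T^{-1-2/q}$ in a framework that includes modern optimizers. They use an unnormalized mirror map, scheduled momentum and weight decay, and a step size that depends on $L$. Line search gives the rate $T^{-2}$ without knowledge of $L$ (Nesterov, 2015). We do not improve these oracle complexities. Our subject is the fixed-length update (1), for which we know of no published rate faster than $1/T$ on this class.

**Energies and optimism.** Our energy is a discrete form of the Lion-$\mathcal K$ Lyapunov function (L. Chen et al., 2024; 2025). Update (1) can be read as an online learner choosing increments (Cutkosky et al., 2023). Lemma B.1 then combines the stability of follow-the-leader on curved sets (Huang et al., 2017; Kerdreux et al., 2020) with acceleration through optimism (Wang & Abernethy, 2018). Comparison with a past iterate is familiar from last-iterate analysis (Shamir & Zhang, 2013). The new step is Lemma B.3, which controls the updates at which the energy fails to decrease.

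**Cycles and oscillations.** Goujaud et al. (2023) use cycles to rule out acceleration of the unnormalized heavy-ball method on strongly convex losses. Ma & Zhang (2026) bound its last-iterate exponent on convex losses by $(1+\sqrt5)/2$ under all predetermined schedules. Both exponents in Theorem 3.1 exceed this value.

Our valley adapts the period-two mechanism of Anonymous (2027). In our well, the force that cancels the slope is a long-period analogue of the sharpness-reduction term in that paper and in Cohen et al. (2025). Smoothing a polyhedral example is a standard device (Guzmán & Nemirovski, 2015).

## B Key lemma on energy production

**Notation.** Replacing $f$ by $x\mapsto f(\eta x)/(L\eta^2)$, we assume $\eta=L=1$ in all proofs. The radius becomes $N=R/\eta$, and losses are measured in units of $L\eta^2$.

In Sections B and C, the norm is $\ell_q$ or Schatten-$q$ with $2\le q<\infty$, and (D) or (N) holds. Constants $c,C$ have the dependencies stated in the theorems and may change between lines. Put

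$$
\kappa=1-\beta(1-\alpha)\in[\alpha,1],\qquad \lambda=\beta(1-\alpha)-\alpha .
$$

We assume $K\ge K_0\ge4$, where $K_0$ is a large constant. Then $\lambda\ge1/2-\alpha>0$ in (D). In (N), $\lambda=0$ and $\alpha\ge1/3$.

Write $f_k=f(x_k)$ and

$$
z_k=\|d_k\|_*,\qquad \delta_k=g_{k+1}-g_k,\qquad S_k=-\langle\delta_k,u_k\rangle\ge0 .
$$

For $k\ge-1$, define

$$
p_k=\alpha s_k+(1-\alpha)g_{k+1},\qquad F_k=\kappa(f_{k+1}-f^*),\qquad E_k=F_k+\beta\|p_k\|_* .
$$

Direct substitution gives, for $k\ge0$,

$$
p_k=d_k+(1-\alpha)\delta_k=\beta p_{k-1}+\kappa g_{k+1}+\lambda\delta_k,\qquad s_k=d_k+(1-\kappa)s_{k-1}. \tag{2}
$$

Since $\|\delta_k\|_*\le1$, the numbers $\|p_k\|_*$ and $z_k$ differ by at most one. Finally, define the *production* $\pi_k$ and the *dissipation* $Q_k$ by

$$
E_k-E_{k-1}=\pi_k-\frac{\|p_k\|_*}K,\qquad Q_k=\frac\kappa4\|\delta_k\|_*^2+\frac\lambda2S_k. \tag{3}
$$

**Lemma B.1 (One step).** *We have $\pi_k\le\Gamma(z_k)-Q_k$. Here $\Gamma(z)=2\cdot\mathbf 1\{z\le8/\alpha\}$ if $q=2$, and $\Gamma(z)=C(1+z)^{-\gamma}$ with $\gamma=2/(q-2)$ if $q>2$.*

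*Proof.* In any norm, convexity and smoothness give the standard inequality

$$
\langle g_{k+1},u_k\rangle\le f_k-f_{k+1}-\tfrac12\|\delta_k\|_*^2 .
$$

Let $r_k=\|p_k\|_*-\langle p_k,u_k\rangle$. Pairing the second expression for $p_k$ in (2) with $u_k$ yields

$$
\|p_k\|_*\le r_k+\beta\|p_{k-1}\|_*+\kappa(f_k-f_{k+1})-2Q_k .
$$

Thus $\pi_k\le r_k-2Q_k$. The first expression in (2) gives $r_k\le2\|\delta_k\|_*\le2$.

Let $q'=q/(q-1)\le2$. The Clarkson–McCarthy inequality (McCarthy, 1967) states that

$$
\|d+e\|_*^{q'}+\|d-e\|_*^{q'}\le2\big(\|d\|_*^{q'}+\|e\|_*^{q'}\big).
$$

By concavity of $t\mapsto t^{1/q'}$, it implies, for $d\ne0$,

$$
\|d+e\|_*+\|d-e\|_*\le2\|d\|_*+2\|e\|_*^{q'}\|d\|_*^{1-q'} .
$$

Take $d=d_k$ and $e=(1-\alpha)\delta_k$, and use $\|d-e\|_*\ge z_k-\langle e,u_k\rangle$. This gives $r_k\le2\|\delta_k\|_*^{q'}z_k^{1-q'}$. Hence

$$
r_k-Q_k\le\min\Big\{2,\ \sup_{t\ge0}\big(2t^{q'}z_k^{1-q'}-\alpha t^2/4\big)\Big\}\le\Gamma(z_k).\qquad\square
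$$

**Lemma B.2 (Two consequences of convexity).**

*(a) For any point $y$, the quantity $W_k=\langle s_k,x_k-y\rangle$ satisfies $W_0\ge f_0-f(y)$ and*

$$
W_{k+1}\ge\beta W_k+f_{k+1}-f(y)-\beta\|s_k\|_* .
$$

*(b) The quantity $\psi_k=z_{k+1}-\beta z_k$ satisfies, for $0\le k\le l$,*

$$
\psi_k-\psi_l\le\min\Big\{3\sum_{j=k}^lS_j,\ 2\sum_{j=k}^l\|\delta_j\|_*\Big\}.
$$

*Proof.* Part (a) follows from convexity and the identity

$$
W_{k+1}=\beta W_k-\beta\langle s_k,u_k\rangle+\langle g_{k+1},x_{k+1}-y\rangle .
$$

For (b), the update gives $d_{j+1}-(1+\beta)d_j+\beta d_{j-1}=\delta_j-(1-\kappa)\delta_{j-1}$ for $j\ge1$. Pairing with $u_j$ shows that

$$
\psi_{j-1}-\psi_j\le S_j+(1-\kappa)\langle\delta_{j-1},u_j\rangle .
$$

The right side is at most $\|\delta_j\|_*+\|\delta_{j-1}\|_*$. It is also at most $2S_j+S_{j-1}$. Indeed, adding the three convexity inequalities

$$
f_{j+1}\ge f_{j-1}-\langle g_{j-1},u_{j-1}+u_j\rangle,\quad f_j\ge f_{j+1}+\langle g_{j+1},u_j\rangle,\quad f_{j-1}\ge f_j+\langle g_j,u_{j-1}\rangle
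$$

gives $\langle\delta_{j-1},u_j\rangle\le S_j+S_{j-1}$. Now sum over $k<j\le l$. $\square$

**Lemma B.3 (Net production is sublinear).** *Let $\bar\omega=\omega$ if $q=2$, and fix any $\bar\omega>\max\{\omega,1-2/q\}$ if $q>2$. There is $B=CK^{\bar\omega}\ge1$ such that $\sum_{k\in I}\pi_k\le B$ for every interval $I$ of at most $K$ nonnegative integers.*

*Proof.* Put $\mu=1/\omega-1$, which is $1$ in (D) and $2/3$ in (N). Take $\xi=1/2$ if $q=2$. Otherwise, take $\xi\in(0,1/2]$ small enough for Step 5, depending only on $q$ and $\bar\omega$. Set

$$
\nu=2\lceil3/\xi\rceil,\qquad\theta=8^{-\nu-1}.
$$

By splitting $I$ into a bounded number of pieces, we may assume $|I|\le\theta K$.

Choose $[a,b]\subseteq I$ to maximize $A=\sum_{k=a}^b\pi_k$. We may assume that $A\ge\sqrt K$ and that $A$ exceeds any constant fixed below, since otherwise there is nothing to prove.

*Step 1: A window of nearly constant energy.* Let

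$$
h=\max\Big\{A,\max_{a\le k\le b}\|p_k\|_*\Big\},\qquad \Pi_k=\sum_{j=a}^k\pi_j,\qquad \Pi_{a-1}=0 .
$$

Maximality gives $0\le\Pi_k\le A$. By (3),

$$
A-\Pi_k-\theta h\le E_b-E_k\le A-\Pi_k\qquad(a-1\le k\le b).
$$

There is therefore an index $i_0\in[a-1,b]$ with

$$
F_{i_0}\le E_b-h/2. \tag{4}
$$

If $h=A$, take $i_0=a-1$. Otherwise, take an index with $\|p_{i_0}\|_*=h$ and use $\beta\ge3/4$.

Let $a'\in[a-1,b]$ be the last index with $\Pi_{a'}\le(1-\theta)A$, and let $J=[a'+1,b]$. Write $\mathcal Q=\sum_{k\in J}Q_k$. By the choice of $a'$ and Lemma B.1,

$$
|E_k-E_b|\le\theta h\quad(k\in J),\qquad \theta A+\mathcal Q\le\sum_{k\in J}\Gamma(z_k). \tag{5}
$$

Fix $1\le\sigma\le h^{1-\xi}$, and call the elements of $V_\sigma=\{k\in J:z_k\le\sigma\}$ *visits*. Steps 2 to 4 show that, for any fixed $\tau>0$,

$$
|V_\sigma|\le\tau\mathcal Q+C_\tau\big(1+\sigma K/h+Kh^{-\mu}\big). \tag{6}
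$$

Constants in these steps may depend on $\tau$, but not on $\sigma$.

*Step 2: Fast visits are paid for by dissipation.* In (D), call a visit $k$ *fast* if $z_{k+1}>M\sigma$, where $M\ge4$ is a constant. If $l$ is the next visit, then $\psi_k\ge(M-1)\sigma$ and $\psi_{l-1}\le\sigma$. Lemma B.2(b) gives $3\sum_{j=k}^{l-1}S_j\ge M-2$. These intervals are disjoint, and $Q_j\ge cS_j$. For large $M$, there are therefore at most $1+\tau\mathcal Q/2$ fast visits.

Call all other visits *slow*. In (N), call every visit slow. There is a constant $M'\ge1$ such that

$$
\|s_{k+1}\|_*\le M'\sigma\quad\text{at every slow visit }k. \tag{7}
$$

In (D), this follows from $\kappa g_{k+1}=d_{k+1}-\beta p_k$ and $\alpha s_{k+1}=d_{k+1}-(1-\alpha)g_{k+1}$. In (N), it follows from $p_k=\kappa s_{k+1}$.

*Step 3: Slow visits with no large excursion between them are close.* Set $h_j=8^{-j}h$ and

$$
H_0=\{i_0\},\qquad H_j=\{i_0\}\cup\{k\in J:z_k\ge h_j\}\quad(1\le j\le\nu).
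$$

These sets increase with $j$. Since $h$ is large, both $\theta h+1$ and $M'\sigma$ are at most $h_\nu/4$. By (4) and (5), for $0\le j<\nu$,

$$
F_i\le E_b-4h_{j+1}\quad(i\in H_j),\qquad F_t\ge E_b-2h_{j+1}\quad(t\in J,\ z_t<h_{j+1}). \tag{8}
$$

In particular, no visit lies in $H_\nu$.

Let $k<l$ be slow visits with $[k,l]\cap H_{j+1}=\emptyset$, and let $i\in H_j$. By (7) and the last identity in (2), induction gives $\kappa\|s_t\|_*\le h_{j+1}$ for $k<t\le l$. With (8), this yields

$$
\kappa\big(f_{t+1}-f_{i+1}-\|s_t\|_*\big)\ge h_{j+1}\ge h_\nu\qquad(k<t\le l).
$$

Iterate Lemma B.2(a) with $y=x_{i+1}$, from $W_{k+1}$ to $W_{l+1}$. All weights $\beta^{l-t}$ are at least $1/2$, and all steps have length at most one. Hence

$$
\tfrac12(l-k)h_\nu\le M'\sigma\big(|k-i|+|l-i|\big)=M'\sigma\big(l-k+2\operatorname{dist}(i,[k,l])\big).
$$

We conclude that

$$
l-k\le\zeta\operatorname{dist}(i,[k,l]),\qquad\text{where }\zeta=8M'\sigma/h_\nu\le Ch^{-\xi}. \tag{9}
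$$

*Step 4: Counting slow visits.* A *$j$-group* is the set of slow visits in one component of $[a-1,b]\setminus H_j$, provided that this set is nonempty. Its *width* is its largest element minus its smallest. Let $m$ be the number of $\nu$-groups. There are at most $m$ groups at each level.

For $j<\nu$, call a $j$-group *unsplit* if it is also a $(j+1)$-group. Apply (9) with the nearest point of $H_j$. The width of an unsplit group is then at most $\zeta$ times the size of its component. So the unsplit $j$-groups contain at most $m+\zeta K$ visits in total.

Now consider a slow visit that belongs to no unsplit group, and let $w_j$ be the width of its $j$-group. The span of that group contains a point of $H_{j+1}$. Applying (9) at level $j+1$ gives $w_{j+2}\le\zeta w_j$ for $j\le\nu-2$. Since $K\le h^2$,

$$
w_\nu\le\zeta^{\nu/2}K\le Ch^{-3}h^2<1 .
$$

This visit is therefore alone in its $\nu$-group. In total, there are at most $(\nu+1)(m+\zeta K)$ slow visits.

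It remains to bound $m$. Let $k$ be the last element of a $\nu$-group, let $l$ be the first element of the next, and put $n=l-k\le K/4$. Except possibly for one such gap, which contains $i_0$, the maximum $Z=z_i$ of $z$ on $[k,l]$ is at least $h_\nu\ge4\sigma$.

Some $t\in[k,i-1]$ then has $\psi_t\ge z_{t+1}-z_t\ge3Z/(4n)$. On the other hand, $\psi_i\le Z/K\le Z/(4n)$. Lemma B.2(b) and Cauchy–Schwarz give

$$
\sum_{t=k}^{l-1}S_t\ge\frac{h_\nu}{6n},\qquad\sum_{t=k}^{l-1}\|\delta_t\|_*^2\ge\frac{h_\nu^2}{16n^3}.
$$

Use the first bound in (D) and the second in (N). Each such gap either has $\sum_{t=k}^{l-1}Q_t\ge2(\nu+1)/\tau$ or has $n\ge ch^\mu$. Thus

$$
m\le2+\frac{\tau\mathcal Q}{2(\nu+1)}+CKh^{-\mu}.
$$

Together with Step 2, this proves (6).

*Step 5: Summing over visits.* If $q=2$, insert (6) into (5) with $\sigma=8/\alpha$ and $\tau=1/2$. The terms in $\mathcal Q$ cancel. Since $h\ge A$, we obtain $A\le C(1+KA^{-\mu})$, and so $A\le CK^\omega$.

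If $q>2$, a dyadic decomposition gives

$$
\sum_{k\in J}\Gamma(z_k)\le C\sum_{\substack{\sigma=1,2,4,\dots\\ \sigma\le h^{1-\xi}}}\sigma^{-\gamma}|V_\sigma|+CKh^{-\gamma(1-\xi)}.
$$

The sum of $\sigma^{-\gamma}$ converges. We can therefore choose $\tau$ so that, after inserting (6), the coefficient of $\mathcal Q$ is at most one. Also,

$$
h^{-1}\sum_\sigma\sigma^{1-\gamma}\le Ch^{-(1-\xi)\min\{\gamma,1\}} .
$$

With $\mu'=(1-\xi)\min\{\gamma,\mu\}$, inequality (5) now gives $A\le C(1+KA^{-\mu'})$. Hence $A\le CK^{1/(1+\mu')}$. This exponent tends to $\max\{\omega,1-2/q\}$ as $\xi\to0$, so it is at most $\bar\omega$ for small $\xi$. $\square$

## C Proof of the upper bounds

### C.1 Preliminary analysis

Divide time into blocks $I_i=[iK,(i+1)K-1]$, and let $n=\lfloor T/K\rfloor$. Define

$$
e_i=E_{iK-1},\qquad\varphi_i=\frac1K\sum_{k\in I_i}\|p_k\|_*,\qquad\Phi_i=\sum_{j=0}^i2^{j-i}\varphi_j,\qquad Y_i=e_i+\tfrac12\Phi_{i-1},
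$$

with $\Phi_{-1}=0$. By (3) and the identity $\Phi_i=\varphi_i+\Phi_{i-1}/2$,

$$
Y_{i+1}=Y_i-\tfrac12\Phi_i+\sum_{k\in I_i}\pi_k\le Y_i-\tfrac12\Phi_i+B. \tag{10}
$$

Smoothness and Lemma B.3 also give

$$
Y_1\le N^2/2+N+B,\qquad\alpha(f_T-f^*)\le E_{T-1}\le Y_n+B. \tag{11}
$$

**Lemma C.1 (Alignment with the minimizer).** *For $i\ge1$ and $k\in I_i$,*

$$
\langle d_k,x_k-x^*\rangle\ge K\big(\alpha Y_i/16-3\Phi_i-2B\big).
$$

*Proof.* Take $y=x^*$ in Lemma B.2(a). Since $\langle g_k,x_k-x^*\rangle\ge0$,

$$
\langle d_k,x_k-x^*\rangle\ge\alpha W_k\ge\alpha\sum_{j=0}^k\beta^{k-j}(f_j-f^*)-\alpha\sum_{j=0}^k\beta^{k-j}\|s_j\|_* .
$$

For $l\in I_{i-1}$, Lemma B.3 gives $F_l\ge e_i-B-\|p_l\|_*$. Moreover, $\beta^{2K}\ge1/16$, $e_i\ge Y_i-\Phi_i$ and $\varphi_{i-1}\le2\Phi_i$. The first sum is therefore at least $K(Y_i-B-3\Phi_i)/16$.

By (2), $\|s_j\|_*\le\sum_{l\le j}[\beta(1-\alpha)]^{j-l}z_l$. Using $\beta^K\le1/2$, we obtain

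$$
\alpha\sum_{j=0}^k\beta^{k-j}\|s_j\|_*\le\sum_{l=0}^k\beta^{k-l}z_l\le K(1+2\Phi_i).
$$

Combine the two estimates and use $B\ge1$. $\square$

For bounded $T$, both theorems follow from smoothness and $\|x_T-x^*\|\le N+T$. We therefore assume below that $T$ is large.

### C.2 Proof of Theorem 3.1

Here $N=T/(C_1\sqrt{\log T})\le T/4$. The constants $C$ in this proof do not depend on $C_1$ until we restore units. Set $Y_*=10^3\alpha^{-2}(B+T/K)$.

*Step 1: The potential decreases above $Y_*$.* Let $1\le i<n$ and $Y_i\ge Y_*$. Call block $i$, and each of its steps, *calm* if $\Phi_i\le\alpha Y_i/192$. In a calm block, Lemma C.1 gives

$$
\langle d_k,x_k-x^*\rangle\ge\alpha KY_i/32. \tag{12}
$$

Since $\|x_k-x^*\|_2\le2T$, it follows that $z_k>8/\alpha$. Lemma B.1 then gives $\pi_k\le0$ throughout the block. If the block is not calm, then $B\le\Phi_i/4$. In both cases, (10) yields

$$
Y_{i+1}\le Y_i-\Phi_i/4. \tag{13}
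$$

*Step 2: The potential falls below $Y_*$.* Suppose that $Y_i\ge Y_*$ for all $1\le i\le n$. By (11) and (13),

$$
\sum_{i=1}^{n-1}\frac{\Phi_i}{Y_i}\le4\log\frac{Y_1}{Y_n}\le8\log T. \tag{14}
$$

Let $n'$ be the number of steps $k<nK$ that are not calm, including those of block zero. By (14), $n'\le CK\log T\le N$ for large $T$. In particular, at least $T/2$ steps are calm.

Put $a_k=\langle u_k,x_k-x^*\rangle$. At a calm step, $z_k\le2\|p_k\|_2$, so (12) gives $a_k\ge\alpha KY_i/(64\|p_k\|_2)>0$. By (14),

$$
\sum_{\text{calm}}\frac1{a_k}\le C\log T .
$$

At every step,

$$
\|x_{k+1}-x^*\|_2^2\le\|x_k-x^*\|_2^2-2a_k+1. \tag{15}
$$

A calm step thus increases the squared distance by at most one. Any other step increases the distance by at most one. Hence $\|x_k-x^*\|_2\le\sqrt{N^2+T}+n'\le3N$ for $k\le nK$. Summing (15) gives

$$
2\sum_{\text{calm}}a_k\le N^2+T+6Nn'\le8N^2 .
$$

By Cauchy–Schwarz, $T^2/4\le CN^2\log T=CT^2/C_1^2$. This is a contradiction when $C_1$ is large.

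*Step 3: The last iterate.* Some $i\in[1,n]$ therefore has $Y_i<Y_*$. By (10) and (13), the potential stays at most $Y_*+B$ from then until index $n$. Now (11) gives $f_T-f^*\le C(K^\omega+T/K)$. Multiplying by $L\eta^2$ proves the theorem. $\square$

### C.3 Proof of Theorem 3.3

Here $N=K$ and $\frac12\log^2T\le n\le\log^2T$. Let $\Delta=f_0-f^*$. Since $\|g_0\|_*\le\sqrt{2\Delta}$, we have $E_{-1}\le2\Delta+1$. Lemma B.3 gives

$$
E_k\le2\Delta+1+(n+1)B\qquad(k<T).
$$

If $\Delta\le(n+1)B$, this already shows that $f_T-f^*\le CB\log^2T$.

Otherwise, $f_k-f^*\le4\Delta/\alpha$ for all $k\le T$. By convexity, $x^*+\frac\alpha4(x_k-x^*)$ lies in the initial sublevel set, so $\|x_k-x^*\|\le4K/\alpha$. Averaging Lemma C.1 over a block gives

$$
\alpha Y_i/16\le3\Phi_i+2B+4(\varphi_i+1)/\alpha\le C(\Phi_i+B).
$$

By (10), $Y_{i+1}\le(1-c)Y_i+CB$ for $1\le i<n$. Since $n\ge\frac12\log^2T$, the bounds (11) yield $f_T-f^*\le CB$.

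In either case, the error in the original units is at most $CLR^2K^{\bar\omega-2}\log^2T$. Take $\bar\omega=\max\{\omega,1-2/q\}+\epsilon/2$ and absorb the logarithms into $T^{\epsilon/2}$. $\square$

## D Proof of the lower bounds

In this section the norm is Euclidean, $\eta=L=1$, and all constants are absolute. An *instance with gap $G$* is a convex $1$-smooth function, together with a starting point within distance $N$ of a minimizer, such that $f(x_k)-f^*\ge G$ for all $k\le T$. Unused coordinates embed each example in $\mathbb R^3$.

### D.1 Reduction to polyhedral losses

**Lemma D.1 (Smoothing).** *Let $P$ be convex and $\Lambda$-Lipschitz, with minimum $P^*$ attained within distance $N$ of $x_0$. Suppose that $P$ is affine on the ball of radius $r$ around each of its iterates $x_0,\dots,x_T$. Then there is an instance with gap $\frac r{2\Lambda}\min_{k\le T}(P(x_k)-P^*)$.*

*Proof.* Let $\tilde P=(r/\Lambda)P$, and let

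$$
f(x)=\min_y\big\{\tilde P(y)+\tfrac12\|x-y\|_2^2\big\}
$$

be its Moreau envelope. It is convex and $1$-smooth, with the same minimizers and minimum as $\tilde P$.

At $x_k$, the minimum is attained at $y_k=x_k-\nabla\tilde P(x_k)$, which lies in the ball. Hence $\nabla f(x_k)=\nabla\tilde P(x_k)$. Method (1) is invariant under positive scaling of the loss, so $f$ and $P$ produce the same iterates. Finally,

$$
f(x_k)=\tfrac12\big(\tilde P(x_k)+\tilde P(y_k)\big)\ge\tfrac12\big(\tilde P(x_k)+f^*\big).\qquad\square
$$

In the next two proofs, we feed a prescribed sequence of vectors into (1). We then check that they are the gradients of $P$ at the resulting points. By induction, these points are the true iterates.

### D.2 Short memory: a valley

**Lemma D.2.** *If $8\le N\le2T$, there is an instance with gap $cN^2/(TK')$, where $K'=1+\alpha\min\{K,T\}$.*

*Proof.* Set $a=1/(1+\beta)$, $\theta=N/(200T)\le1/100$ and $b=\theta/K'$. Define

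$$
X(v,y)=av-|v|+\frac y{10}+\frac{1-a}2+\frac1{1000},
$$

$$
P(v,y,w)=\max\{|v|,\ |v|+X(v,y)\}+b(w+N/2)_+ .
$$

The function $P$ is convex and $2$-Lipschitz. Its minimum is zero, attained at $(0,-3,-N/2)$. Start at $x_0=(1/2,0,0)$, and prescribe

$$
g_0=(a,1/10,b),\qquad g_k=((-1)^k,0,b)\quad(k\ge1).
$$

The first coordinate of $s_k$ is exactly $(-1)^ka$. Thus $d_k=D_k\,((-1)^k,t_k,t'_k)$, where $D_0=a$ and $D_k=1-\alpha+\alpha a\ge a$ for $k\ge1$. The numbers $t_k\ge0$ are nonincreasing, with $t_0\in[0.1,0.2]$. For $k<T$, the numbers $t_k'$ lie in $[0,2\theta]$, and they are nondecreasing from $k=1$ on.

The $v$-coordinate moves alternately left and right by $\ell_k=(1+t_k^2+t_k'^2)^{-1/2}\ge0.97$. The function $x\mapsto(1+x)^{-1/2}$ is decreasing and $\frac12$-Lipschitz on $[0,\infty)$. By the monotonicity just noted, for $2j\le T$,

$$
-2\theta^2\le v_{2j}-\tfrac12=\sum_{i<j}(\ell_{2i+1}-\ell_{2i})\le0.02+2\theta^2 .
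$$

Consequently, $v_k\le-0.44$ at odd times. For $1\le k\le T$, we also have $y_k\le-t_0\ell_0\le-0.09$ and $w_k\ge-2\theta T=-N/100$.

It follows that $X=0.001$ at time zero and $X\le-0.007$ at all later times up to $T$. Hence $P$ is affine, with the prescribed gradient, on the ball of radius $10^{-4}$ around each iterate. Since $P(x_k)\ge bN/4$, Lemma D.1 completes the proof. $\square$

### D.3 Long memory: a narrowing well

**Lemma D.3.** *There is a constant $C_0$ with the following property. If $N\le2T$, $\alpha\min\{K,T\}\ge T^{2/3}$ and $\mathcal A:=N^2T^{-5/3}\ge C_0$, then there is an instance with gap $c\mathcal A$.*

*Proof. Step 1: The loss.* Let $\theta$ be a small absolute constant, and take $C_0=2/\theta^2$. The $O(\cdot)$ constants below do not depend on $\theta$. Set

$$
m=\lceil1/\alpha\rceil,\qquad n=\lfloor\theta\mathcal A\rfloor m,\qquad b=n/N .
$$

The hypotheses give $m\le2/\alpha\le2T^{1/3}$, $\mathcal A\le4T^{1/3}$ and $1/K\le\alpha T^{-2/3}$. Therefore

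$$
\frac mn\le\theta,\qquad\frac{n^2}K\le32\theta^2m,\qquad b^2\Big(n+\frac{Tm}n\Big)=\frac{n^3+Tmn}{N^2}=O(\theta). \tag{16}
$$

In particular, $b\le1/10$ and $n/K$ is small. Let

$$
b'=b\,\frac{1+\beta^{3n}}{\beta^n+\beta^{2n}}=b(\beta^{-n}-1+\beta^n),
$$

so that $b\le b'\le b(1+O(n/K))\le2b$. For a number $M\in[0,30m]$ chosen below, define

$$
P_0(v,w)=\max\{b'w,\ |v|-n-bw,\ 2|v|-3n\},
$$

$$
P(v,w)=P_0(v,w)+4m(-v-3n)_++M(v-3n+4m)_+ .
$$

The function $P$ is convex and $O(m)$-Lipschitz. It is minimized at $(0,-n/(b+b'))$, with $P^*=-nb'/(b+b')\le-n/2$.

Call the half-integers from $v_-=-3n-\frac12$ to $v_+=3n-4m+\frac12$ *sites*, and call $v_\pm$ the *walls*. At $w=0$, the gradients are as follows.

| Site | Gradient |
|---|---|
| $\lvert v\rvert<n$ | $(0,b')$ |
| $n<\lvert v\rvert<2n$ | $(\operatorname{sign}v,-b)$ |
| $\lvert v\rvert>2n$, not a wall | $(2\operatorname{sign}v,0)$ |
| $v_-$ | $(-2-4m,0)$ |
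| $v_+$ | $(2+M,0)$ |

Start at $(v_-+1,0)$ if $\alpha<1$, and at $(v_-,0)$ if $\alpha=1$. The distance to the minimizer is at most $3n+1+N/2\le N$.

Prescribe the gradients of the following periodic itinerary. One period goes from the starting site to $v_+$, one site at a time, and then back to $v_-$. When $\alpha=1$, the site $v_-$ thus ends one period and also begins the next.

*Step 2: The buffer is periodic.* On each pass, the nonzero $w$-gradients are $-b$ for $n$ steps, $b'$ for $2n$ steps, and $-b$ for $n$ steps. Their $\beta$-weighted sum vanishes by the choice of $b'$. Hence the $w$-components of $s_k$ and $d_k$ vanish at all sites with $|v|>2n$.

We choose $M$ so that the $v$-component $s^v$ also vanishes at the end of a period. Compute $s^v$ on the rightward pass forward from zero. Compute it on the leftward pass backward from the required final value zero. The weights $\beta^{\pm j}$ in these sums are $1+O(n/K)$, so replacing them by one causes an error $O(n^2/K)\le m$.

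Let $V(v)=3n-P_0(v,0)$. Up to this error, the buffer after site $v$ is

$$
s^v=\begin{cases}-V(v+\frac12)-(2+4m)\mathbf 1\{\alpha=1\}&\text{going right, }v<v_+,\\[2pt] V(v-\frac12)+2+4m&\text{going left, }v_-<v\le v_+.\end{cases} \tag{17}
$$

The value just before the right wall is some $s'\in[-15m,-7m]$. The required value just after it is some $s''\in[11m+2,13m+2]$. Set $2+M=s''-\beta s'$. Then $0\le M\le30m$, and the buffer returns exactly to zero after every period.

*Step 3: The steps follow the itinerary.* Write $d_k/\alpha=s_k+(1/\alpha-1)g_k$. Away from the walls, the last term has $v$-component at most $2m$ in magnitude. We check the sign of $d^v$ in each case.

- Going right at $v<0$, all $v$-gradients so far in the period are nonpositive and the first is negative. So $d^v<0$.
- Going right at $0<v<v_+$, formula (17) gives $d^v/\alpha\le-8m+m+2m<0$.
- At $v_+$, both $s^v$ and $g^v$ are positive. So $d^v>0$.
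- Going left between the walls, $d^v/\alpha\ge4m-m-2m>0$.
- At the end of the period, $d=(1-\alpha)g$. The iterate moves one unit right if $\alpha<1$, and stays in place if $\alpha=1$.

Every step therefore has the prescribed horizontal direction. At sites with $|v|>2n$, it is exactly the prescribed step.

*Step 4: The drift nearly cancels.* For $|v|<2n$, let $U(v)=v$ if $|v|\le n$, and $U(v)=\operatorname{sign}(v)(2n-|v|)$ otherwise. Summing the $w$-gradients as in Step 2 gives

$$
d_k/\alpha=\pm\big(-V(v),\ bU(v)\big)+\big(O(m),O(bm)\big),
$$

with the plus sign going right and the minus sign going left. Here $V\ge2n$ and $|U|\le n$. In both directions, the slope $t=d^w/d^v$ therefore satisfies

$$
t=-bU(v)/V(v)+O(bm/n),\qquad|t|\le b .
$$

The step $\pm(1,t)/\sqrt{1+t^2}$ differs from $\pm(1,0)$ by $(O(b^2),O(b))$. The two deviations at the same site sum to $(O(b^2m/n),O(bm/n))$. A full period thus causes a drift of $(O(b^2m),O(bm))$, and a partial period causes a drift of $(O(b^2n),O(bn))$.

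There are at most $T/n$ full periods. If $\bar v_k$ is the prescribed site at time $k\le T$, then (16) gives

$$
|v_k-\bar v_k|+b|w_k|=O\big(b^2(n+Tm/n)\big)\le1/100
$$

for small $\theta$.

At $(\bar v_k,0)$, the active entry of $P_0$ exceeds the others by at least $1/2$, and both wall kinks are at distance at least $1/2$. Hence $P$ is affine, with the prescribed gradient, on the ball of radius $1/100$ around $x_k$.

Finally, $P(x_k)\ge b'w_k\ge-1/50$, so $P(x_k)-P^*\ge n/4$. Lemma D.1 gives a gap of order $n/m=\lfloor\theta\mathcal A\rfloor\ge\theta\mathcal A/2$. $\square$

### D.4 Proof of Theorem 3.2

The loss $f(v)=v^2/2$ handles two extreme cases. If $N\ge2T$, starting at $N$ gives gap $N^2/8$, which proves both parts. We therefore assume $N<2T$.

Starting instead at $x_0=\min\{N,1/2\}$ keeps the iterates in $x_0+\mathbb Z$ and gives gap $\min\{N^2/2,1/8\}$. Each of the three targets $N^2/(KT)$, $N^2T^{-5/3}$ and $N^2T^{-3/2}$ is at most $N^2$. This example therefore handles any target that is bounded by a constant. We may thus assume that the target under consideration is large, and then so are $N$ and $T$.

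**Part (a).** Since $K'\le2K$, Lemma D.2 gives gap $cN^2/(KT)$. If $\alpha\min\{K,T\}\le T^{2/3}$, it also gives gap $cN^2T^{-5/3}$. Otherwise, Lemma D.3 does. Choose the instance for the larger target.

**Part (b).** If $K\le\sqrt T$, use part (a). Now let $K>\sqrt T$, and let $n\ge1$ be an integer with $n^2\le K/8$. We claim that, for $\alpha=1$ and $f(v)=v^2/2$, the iterates started at $n$ sweep between $n$ and $-n$ forever.

Put $\rho=\beta^{2n}\ge3/4$ and $e=\sum_{i=0}^{2n-2}\beta^i(n-1-i)$. Pairing opposite terms shows that $e\ge0$, and $1-\beta^i\le i/K$ gives $e\le2n^3/K\le n/4$. Hence $\tau_0:=\rho n-\beta e$ lies in $(0,n)$.

Suppose that the buffer at the point $n$ is $s>0$, and let $\tau=\rho s-\beta e$. After the points $n-1,\dots,-n+1$, the buffer would equal $\tau/\beta$.

If $0<\tau<n$, all intermediate buffers are positive, because a buffer that is nonpositive at a negative point stays nonpositive for the rest of the pass. The iterate therefore reaches $-n$. There the buffer is $-(n-\tau)<0$, so the iterate turns around.

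By symmetry, the next pass has parameter $\rho(n-\tau)-\beta e=\tau_0-\rho\tau$. The first pass has parameter $\tau_0$, and the map $\tau\mapsto\tau_0-\rho\tau$ preserves $(0,\tau_0]$. This proves the claim, and it gives

$$
|x_T|=n\big(1-2\operatorname{dist}(T/(2n),\mathbb Z)\big).
$$

Let $n_0=\lfloor\min\{T^{1/4},N\}/6\rfloor$. Both $n=n_0$ and $n=2n_0$ satisfy $n^2\le K/8$ and $n\le N$. For any real $t$, either $t$ or $2t$ is within $1/3$ of an integer. One of the two choices therefore has $|x_T|\ge n_0/3$, and

$$
f(x_T)-f^*\ge n_0^2/18\ge c\min\{\sqrt T,N^2\}\ge\tfrac c4N^2T^{-3/2}.
$$

Multiplying by $L\eta^2$ completes the proof of both parts. $\square$
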